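# Distributed non-linear estimation under weak observability: the minimax trade-off between mean square error and bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of agents observes noisy non-linear measurements of a parameter $\theta\in\mathbb R^M$, and each agent knows only its own sensing function. For Lipschitz, strongly monotone models, Sahu, Jakovetić, Bajović and Kar obtained mean square error (MSE) $O(1/t)$ with $O(t^{1/2+\epsilon})$ transmissions of real vectors. This paper removes monotonicity, admits singular Jacobians, and counts bits.

We describe a globally observable model by its smoothness $s\ge1$, its order of observability $p\ge1$ at $\theta$, and an ambiguity dimension $d\le M(1/s-1/p)_+$. We give an estimator that knows none of these. Under finite-variance noise it attains MSE $O(t^{-1/p})$ with $O(\log t)$ expected transmissions, which carry $O(\log t)$ expected bits if $d=0$ and $O(t^{d/2})$ otherwise. The logarithmic case includes the setting of Sahu et al. and all globally observable real-analytic models with an interior parameter.

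For $d>0$, Gaussian noise, and protocols that do not signal through transmission times, we prove that the minimax MSE with $t$ samples and $b$ bits has order $t^{-1/p}+b^{-2/(pd)}$. Network size and dimensions are fixed throughout, and local computation is not charged.

**Keywords:** Distributed estimation, Non-linear models, Singular models, Communication complexity, Minimax rates

## 1 Introduction

We study streaming estimation of a static vector $\theta$ by $N$ agents on a connected graph with no fusion center. At each time, agent $n$ measures $f_n(\theta)$ in noise. The function $f_n$ is non-linear, is known to agent $n$ alone, and usually does not identify $\theta$. The agents must therefore communicate, and in battery-powered networks this is often their main expense.

Sahu, Jakovetić, Bajović and Kar [1] proposed the estimator CREDO-NL for this problem. Their main result, [1, Theorem 4.2], gives MSE $O(1/t)$ with $\mathcal C_t\asymp t^{(1+\epsilon)/2}$ transmissions per agent. It assumes strong monotonicity, which forces the measurements to move linearly as the parameter leaves $\theta$. Global observability is much weaker. The level sets of different agents may touch tangentially at $\theta$, or nearly meet at many other places. We determine what estimation costs in such models. The contributions are as follows.

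We propose DRESS (Distributed Recursive Estimation by Successive Surrogates), which has no tuning parameters. For every continuous, globally observable model on a compact set with finite-variance noise, it is strongly consistent and recovers the noiseless measurements with MSE $O(1/t)$.

Suppose also that the model has smoothness $s$ and that the measurements separate $\theta$ from $z$ at rate $|z-\theta|^p$. Then DRESS has MSE $O(t^{-1/p})$, and its expected number of bits is
$$O(\log t)\ \text{ if } s\ge p,\qquad O\big(t^{\frac M2(\frac1s-\frac1p)}\big)\ \text{ if } s<p.$$
The hypotheses of [1] fall under $s=p=1$. There the MSE decays exponentially in the number of bits, compared with almost quadratically in the number of real vectors in [1].

We prove matching lower bounds for interactive, randomized protocols whose transmission schedule is determined by past messages and shared randomness. Thus $s=p$ is the exact boundary between logarithmic and polynomial cost. The polynomial bound persists when the constants may depend on the model.

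We now review related work. CREDO-NL combines the sparse communication of [2] with the non-linear least squares recursion of [3]. For linear models, later event-triggered [4] and one-bit [5] estimators have polynomially decaying communication rates.

Logarithmic communication is already known for smooth, strongly convex problems. Tsitsiklis and Luo [6] obtained it in the deterministic case by differential quantization. Lei et al. [7] obtained logarithmically many rounds over a graph by using growing batches, and Salgia et al. [8] obtained logarithmically many bits with a server. We borrow both devices and claim no novelty for a logarithmic cost under strong convexity. These guarantees do not cover singular or non-convex problems.

The closest non-convex work is the federated $\mathcal X$-armed bandit of Li et al. [9]. It uses logarithmically many rounds and, for near-optimality dimension $d>0$, $O(T^{d/(d+2)})$ real numbers per client over a horizon $T$. Its authors argue that this dependence is unavoidable for their regret rate. There the clients choose where to sample, and the smoothness parameters are inputs. Sharifnassab et al. [10] use multi-resolution descriptions of Lipschitz non-convex losses in one-shot learning.

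Our ambiguity dimension is the near-optimality dimension of [11, 12] applied to the residual, and the exponent $M(1/s-1/p)$ is familiar from that literature. Coding smooth functions by local polynomials goes back to [13], and local polynomials are combined with shrinking level sets in [14]. To our knowledge, neither the adaptive bit bounds free of extra logarithmic factors nor the matching minimax bounds for singular distributed estimation have appeared before.

Section 2 gives the model, Section 3 the estimator, and Section 4 the main results. Section 5 contains examples, Section 6 a discussion, and Section 7 conclusions. Proofs are in Appendix A.

## 2 Model and preliminaries

### 2.1 Sensing and network models

There are $N\ge2$ labelled agents on a connected undirected graph, with synchronous time slots and reliable links. Agent $n$ observes
$$y_n(t)=f_n(\theta)+\gamma_n(t)\in\mathbb R^{M_n},\qquad t=0,1,\dots\tag{1}$$
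Its estimate $x_n(t)$ uses information from before time $t$. All agents know $N$, the dimensions, and the parameter set $\Theta\ni\theta$. Only agent $n$ knows $f_n$.

Write $f=(f_1,\dots,f_N)$. We use the maximum norm $|\cdot|$, take cubes to be axis-parallel, and rescale so that $\Theta\subseteq[0,1]^M$. These conventions affect only constants.

**Assumption 1.** Each sequence $\{\gamma_n(t)\}_t$ is i.i.d. with mean zero, and each coordinate has variance at most $\sigma^2$.

**Assumption 2.** $\Theta$ is compact and $f$ is continuous on $\Theta$.

**Assumption 3 (global observability).** $f$ is injective on $\Theta$.

### 2.2 Preliminaries: communication cost and CREDO-NL

Let $\mathcal C_t$ be the expected number of transmissions before time $t$ and $\mathcal B_t$ the expected number of bits in them, both averaged over agents. As in [1], a broadcast to all neighbors counts once.

In addition to Assumptions 1–3, Theorem 4.2 of [1] takes $\Theta$ convex, $\theta$ interior and each $f_n$ Lipschitz. It also assumes
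$$\sum_n(z-z')^\top\nabla f_n(z)R_n^{-1}\big(f_n(z)-f_n(z')\big)\ge c_1\|z-z'\|_2^2\qquad(z,z'\in\Theta),\tag{2}$$
where $R_n$ is the noise covariance. With a gain $\alpha_0>1/c_1$ and any $0<\epsilon<1$, it concludes that the MSE is $O(1/t)=O(\mathcal C_t^{-2/(1+\epsilon)})$.

Our lower bounds apply to the following class.

**Definition 1.** In a *finite-bit protocol*, the agents share randomness that is independent of the observations. This randomness and the messages sent earlier anywhere in the network determine who transmits in a slot. They also determine a prefix-free set of binary strings from which each message is drawn. The messages and estimates of agent $n$ are arbitrary measurable functions of the same information, of $f_n$, and of its own past observations.

The class contains DRESS and any quantized version of CREDO-NL.

### 2.3 Preliminaries: weakly observable models

**Assumption 4 (order of observability).** For some $p\ge1$ and $c_0>0$, we have $|f(z)-f(\theta)|\ge c_0|z-\theta|^p$ for all $z\in\Theta$.

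**Assumption 5 (smoothness).** For some $s\ge1$ and $L\ge1$, we have $|f|\le L$ on $\Theta$. Moreover, for each $z'\in\Theta$ there is a polynomial map $P$ of degree less than $s$ with $|f(z)-P(z)|\le L|z-z'|^s$ on $\Theta$.

For $s=1$ this is Lipschitz continuity. On a convex set it follows from Taylor's theorem if $f$ has a bounded $C^s$ Hölder norm. By this we mean that the derivatives up to order $\ell=\lceil s\rceil-1$ are bounded and those of order $\ell$ are $(s-\ell)$-Hölder.

**Assumption 6 (ambiguity dimension).** For some $d\ge0$, $A\ge1$ and all $0<\varepsilon\le1$, the set
$$Z(\varepsilon)=\{z\in\Theta:|f(z)-f(\theta)|\le\varepsilon\}$$
can be covered by at most $A\varepsilon^{-d}$ cubes of side $\varepsilon^{1/s}$.

Assumptions 4 and 6 concern the true parameter only.

**Proposition 1.**

(a) Assumption 4 implies Assumption 6 with $d=M(1/s-1/p)_+$.

(b) The hypotheses of [1, Theorem 4.2] imply Assumptions 1–6 with $s=p=1$ and $d=0$.

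(c) Let $\Theta$ be compact and convex with $\theta$ in its interior. Let $f$ be injective on $\Theta$ and real-analytic on an open set containing $\Theta$. Then Assumptions 4–6 hold for some finite $p$, with $s=p$ and $d=0$.

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $N$, the dimensions, and the constants in the assumptions in force.

## 3 DRESS: a tuning-free, bit-efficient distributed estimator

DRESS maintains a sequence of *records* known to all agents. Record $j$ approximates $f$ within $\varepsilon_j=2^{-j}$, but only on the set that is still plausible at that accuracy. Each record is coded as a correction to the previous one.

An integer $a$ is sent as a sign bit, $|a|$ ones and a zero. Information is spread by *floods*. In a flood, every agent starts with one packet. For $N-1$ slots, each agent sends its neighbors the packets it holds and has not yet sent, together with their number and origins. All agents then hold all packets. The cost per agent is at most the total packet length plus $C$ bits.

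All arbitrary choices below follow a rule common to the agents. There are only countably many message histories, so these choices are measurable.

**Describing a function.** Suppose that a set $D\subseteq\Theta$, a level $j$ and a predictor $\tilde g:D\to\mathbb R$ are known to everyone. An agent wants to describe a coordinate $g$ of its sensing function on $D$.

A *format* is a pair $(\ell,m)$ of non-negative integers. Put $r=(\ell+1)^M$. Let $i$ be the largest integer in $[0,j+m]$ such that $D$ meets at most $m$ half-open dyadic cubes of side $2^{-i}$. Formats with no such $i$ are discarded. The non-empty intersections of these cubes with $D$ are the *cells*.

On a cell $Q$, the restrictions of polynomials of degree at most $\ell$ form a space $V_Q$ of dimension $r_Q\le r$. Fix nodes $z_1,\dots,z_{r_Q}\in Q$ and a basis $\varphi_1,\dots,\varphi_{r_Q}$ of $V_Q$ such that
$$\varphi_a(z_{a'})=\mathbf 1\{a=a'\},\qquad |\varphi_a|\le2\ \text{ on }Q.\tag{3}$$
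These exist by the classical Fekete argument. For any basis of $V_Q$, the interpolation determinant is bounded on $Q^{r_Q}$ and not identically zero. Choose nodes where its modulus is at least half its supremum, and apply Cramer's rule.

The description consists of $(\ell,m)$ and, for each node of each cell, an integer $q_a$ nearest to $2r\,(g(z_a)-\tilde g(z_a))/\varepsilon_j$. The receivers reconstruct
$$\hat g=\sum_a\Big(\tilde g(z_a)+\frac{\varepsilon_jq_a}{2r}\Big)\varphi_a\quad\text{on }Q.\tag{4}$$
The description is *valid* if $|\hat g-g|\le\varepsilon_j$ on $D$. The agent knows $g$, so it can check validity. It sends a shortest valid description, which exists by Lemma 2.

**The recursion.** Stage $k=0,1,\dots$ starts at time $t_k=(2M+1)N4^k$ and has three steps.

*Step 1 (data).* Agent $n$ keeps $2M+1$ running means of its observations, one for each residue class of the time index modulo $2M+1$. It rounds their coordinatewise median at time $t_k$ to a nearest point $u_n(k)$ of $\varepsilon_k\mathbb Z^{M_n}$. It then floods the integer vector $(u_n(k)-u_n(k-1))/\varepsilon_k$, where $u_n(-1)=0$. Everyone now knows $u(k)=(u_1(k),\dots,u_N(k))$.

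*Step 2 (records).* At stage $0$, set $D_0=\Theta$. The agents flood level-$0$ descriptions of all their coordinates on $D_0$, with predictor $0$. Call the reconstruction $F_0$. Record $0$ is never changed.

At stage $k\ge1$, go through $j=1,\dots,k$ in order. If $j=k$, or if $j<k$ and $|u(k)-v_j|>\varepsilon_j$, *build* record $j$ by setting
$$v_j\leftarrow u(k),\qquad D_j\leftarrow\{z\in D_{j-1}:|F_{j-1}(z)-u(k)|\le4\varepsilon_j\}.\tag{5}$$
The agents then flood level-$j$ descriptions on $D_j$ with predictor $F_{j-1}$, and the reconstruction becomes $F_j$. Building a record leaves all other records unchanged.

*Step 3 (estimate).* Among pairs $(j,z)$ with $0\le j\le k$ and $z\in D_j$, choose one at which
$$|F_j(z)-u(k)|+\varepsilon_j\tag{6}$$
is within $\varepsilon_k$ of its infimum. Set $\hat x(k)=z$.

Stage $k$ takes at most $(k+2)N\le t_k$ slots. Every agent outputs $x_n(t)=\hat x(k)$ for $2t_k\le t<2t_{k+1}$, and a fixed point of $\Theta$ before time $2t_0$.

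**Remark 1.** A format specifies the grid by its number of cells. Sending the grid level itself would add an overhead that grows with $j$ and would spoil the $O(\log t)$ bound.

## 4 Main results

The first result needs no quantitative assumption on $f$.

**Theorem 4.1.** Let Assumptions 1–3 hold. Under DRESS, $x_n(t)\to\theta$ almost surely for every $n$. For $t\ge2t_0$,
$$\mathbb E|f(x_n(t))-f(\theta)|^2\le C/t,\qquad \mathcal C_t\le C\log t.\tag{7}$$

The second gives the MSE rate in time and in bits.

**Theorem 4.2.** Let Assumptions 1–6 hold. Under DRESS, for every $n$ and $t\ge2t_0$,
$$\mathbb E|x_n(t)-\theta|^2\le Ct^{-1/p},\qquad
\mathcal B_t\le\begin{cases}C\log t,&d=0,\\ Ct^{d/2},&d>0.\end{cases}\tag{8}$$
Hence the MSE is at most $Ce^{-c\mathcal B_t}$ if $d=0$, and at most $C\mathcal B_t^{-2/(pd)}$ if $d>0$.

Proposition 1(b) and (c) give two special cases.

**Corollary 1.** Under the hypotheses of [1, Theorem 4.2], DRESS has MSE $O(1/t)$ with $\mathcal C_t=O(\log t)$ and $\mathcal B_t=O(\log t)$. For the analytic models of Proposition 1(c), it has MSE $O(t^{-1/p})$ with the same orders of cost.

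We turn to optimality. Fix $1\le s\le p$ and $0\le d\le M(1/s-1/p)$. Take $\Theta=[0,1]^M$, $M_n=M+1$, and independent standard Gaussian noise.

Let $\mathcal M$ be the class of pairs $(f,\theta)$, with $\theta$ interior, that satisfy Assumptions 2–6 with fixed $L,A,c_0$. We require $L$, $A$ and $1/c_0$ to exceed a threshold that depends only on $M,s,p,d$. Define
$$\mathcal R(t,b)=\inf\ \sup_{(f,\theta)\in\mathcal M}\ \max_n\ \mathbb E|x_n(t)-\theta|^2,$$
where the infimum is over finite-bit protocols with $\mathcal B_t\le b$ throughout $\mathcal M$.

**Theorem 4.3.** Let $t\ge1$ and $b\ge1$. If $d>0$, then
$$c\big(t^{-1/p}+b^{-2/(pd)}\big)\le\mathcal R(t,b)\le C\big(t^{-1/p}+b^{-2/(pd)}\big).\tag{9}$$
If $d=0$, then
$$c\big(t^{-1/p}+e^{-Cb}\big)\le\mathcal R(t,b)\le C\big(t^{-1/p}+e^{-cb}\big).\tag{10}$$

The worst model in Theorem 4.3 may vary with $t$ and $b$, whereas [1] studies one fixed model as $t\to\infty$. The polynomial cost is necessary in that sense too.

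**Theorem 4.4.** Let $d>0$ and fix an agent $n$. No finite-bit protocol satisfies both $\mathbb E|x_n(t)-\theta|^2=O(t^{-1/p})$ and $\mathcal B_t=o(t^{d/2})$ for every $(f,\theta)\in\mathcal M$. This holds even if neither bound is required to be uniform over $\mathcal M$.

**Remark 2.** The term $t^{-1/p}$ in (9) and (10) also bounds the risk of a fusion center with all the data. DRESS therefore attains the centralized minimax rate on $\mathcal M$ with the least possible order of bits, for all the above $(s,p,d)$ at once.

**Remark 3.** Suppose only $s$ and $p$ are specified. If $s\ge p$, then $O(\log t)$ bits give MSE $O(t^{-1/p})$. If $s<p$, then order $t^{\frac M2(1/s-1/p)}$ bits are necessary and sufficient. When $M(1/s-1/p)>2$, even sending a packet of bounded size in every slot is not enough.

## 5 Examples

These examples are analytical. No simulations are reported.

**Tangential level sets.** On $[-1,1]^2$, let $f_1(z)=z_1+z_2$ and $f_2(z)=\sin z_1+z_2$. Neither agent can identify $\theta$ alone. The pair is injective because $f_1-f_2=z_1-\sin z_1$ is strictly increasing.

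If $\theta_1=0$, the Jacobian is singular, (2) fails, and Assumption 4 holds with $p=3$. If $\theta_1\neq0$, it holds with $p=1$. Without knowing which case applies, DRESS has MSE $O(t^{-1/3})$ in the first and $O(1/t)$ in the second. It uses $O(\log t)$ bits in both.

**CREDO-NL at a singular point.** Let $\Theta=[-1,1]$, $\theta=0$, $f_1(z)=z^3$ and $f_n=0$ for $n>1$, with noise uniform on $\{\pm1\}$. Run the projected recursion (27)–(28) of [1] from $x_n(0)=1$. In the notation of that paper, take $N\rho_0^2\le1/2$ and $\alpha_0\le1/24$.

The total consensus weight $w$ of an agent is at most $1/2$. Its innovation at $x\in[0,1]$ is at least $-6\alpha_tx^2$, and $(1-w)x-6\alpha_tx^2$ is non-decreasing on $[0,1]$. Hence $\mu_t=\min_nx_n(t)$ satisfies $\mu_{t+1}\ge\mu_t-6\alpha_t\mu_t^2>0$, which gives $1/\mu_{t+1}\le1/\mu_t+12\alpha_t$.

Summing, $x_n(t)\ge2/(3+\ln t)$ on every sample path for $t\ge1$. On the same model, DRESS has MSE $O(t^{-1/3})$ with $O(\log t)$ bits.

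## 6 Discussion

The two steps of DRESS that communicate have different costs. Sharing the observations takes $O(\log t)$ bits in every model. Locating the point at which the privately known level sets meet can take polynomially many. In the models behind the polynomial lower bound, the observations are pure noise, so the whole cost comes from the second task.

CREDO-NL retains practical advantages. It needs one gradient evaluation per slot and no coordination of transmissions. DRESS uses synchronized floods, reveals approximations of the sensing functions, and performs global searches for which we give no running-time bound. We have not optimized the dependence on $N$ and $M$. Our lower bounds do not cover protocols that signal through privately chosen transmission times.

## 7 Conclusions

For globally observable models, the order of observability determines the minimax error rate and the ambiguity dimension determines the bits needed to reach it, in the ranges covered by Theorem 4.3. One tuning-free estimator attains both. Under the assumptions of [1], it replaces $t^{(1+\epsilon)/2}$ real-valued messages by $O(\log t)$ bits. Efficient implementations and the sharp dependence on $N$ and $M$ are left for future work.

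## Appendix A: Proof of main results

### Proof of Proposition 1

(a) The set $Z(\varepsilon)$ lies in a cube of side $2(\varepsilon/c_0)^{1/p}$. This cube is covered by at most $(1+2c_0^{-1/p}\varepsilon^{1/p-1/s})^M$ cubes of side $\varepsilon^{1/s}$.

(b) Lipschitz continuity gives $s=1$. Put $z=\theta$ in (2) and apply the Cauchy–Schwarz inequality:
$$c_1\|z'-\theta\|_2\le\sum_n\|\nabla f_n(\theta)R_n^{-1}\|_2\,\|f_n(z')-f_n(\theta)\|_2.$$
Thus $p=1$, and (a) gives $d=0$.

(c) We use the Łojasiewicz inequality [15, Section 6]. If $g$ is real-analytic on an open set and has a non-empty zero set $Z_g$, then on each compact subset $|g|\ge c\operatorname{dist}(\cdot,Z_g)^a$ for some $a,c>0$.

Apply it to $g=\|f-f(\theta)\|_2^2$ on the interior of $\Theta$, where the only zero is $\theta$. This gives Assumption 4 near $\theta$ for some $p\ge1$. Compactness and injectivity extend it to $\Theta$. Taylor's theorem gives Assumption 5 with $s=p$, and (a) gives $d=0$. ∎

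### Proof of Theorem 4.1

Put
$$\nu_k=|u(k)-f(\theta)|,\qquad W_j=\varepsilon_j^{-1}\sum_{k\ge j}\nu_k.$$
The first lemma is the standard median-of-means argument [16].

**Lemma 1.** For all $k,j\ge0$, $\mathbb E(\nu_k/\varepsilon_k)^{M+1}\le C$ and $\mathbb EW_j^{M+1}\le C$.

*Proof.* Fix a coordinate. Its $2M+1$ running means at time $t_k$ are independent, and each has variance at most $\sigma^2\varepsilon_k^2$. Their median errs by more than $x\varepsilon_k$ only if at least $M+1$ of them do. By Chebyshev's inequality, this has probability at most $2^{2M+1}(\sigma/x)^{2M+2}$.

Integrate this tail, add the rounding error $\varepsilon_k/2$, and sum over coordinates to obtain the first bound. The second follows from Minkowski's inequality and $\sum_{k\ge j}\varepsilon_k=2\varepsilon_j$. ∎

**Lemma 2.** Under Assumption 2, a valid description always exists. Suppose in addition that Assumption 5 holds, that $|g-\tilde g|\le2L\varepsilon_j$ on $D$, and that $D$ is covered by $K$ cubes of side $\varepsilon_j^{1/s}$. Then a shortest valid description has at most $C(1+K)$ bits.

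*Proof.* Let $P$ have degree at most $\ell$ and satisfy $|g-P|\le\eta$ on a cell $Q$. The coefficient of $\varphi_a$ in (4) is within $\varepsilon_j/(4r)$ of $g(z_a)$. Also, $P=\sum_aP(z_a)\varphi_a$ on $Q$. By (3),
$$|\hat g-g|\le\eta+2r\Big(\eta+\frac{\varepsilon_j}{4r}\Big)\le3r\eta+\frac{\varepsilon_j}2\quad\text{on }Q.$$
So a format is valid if every cell admits $\eta\le\varepsilon_j/(6r)$. The grid level tends to infinity with $m$. By uniform continuity, $(0,m)$ is therefore valid for large $m$.

For the second claim, take $\ell=\lceil s\rceil-1$. Let $i^*$ be the least integer with $6rL2^{-i^*s}\le\varepsilon_j$. Then $0\le i^*\le j+C$ and $2^{-i^*}\ge c\varepsilon_j^{1/s}$. Hence $D$ meets $m^*\le CK$ dyadic cubes of side $2^{-i^*}$.

Take $m=\max(m^*,i^*-j)\le C(1+K)$. The format $(\ell,m)$ has grid level at least $i^*$, so it is valid by Assumption 5. Its header has $\ell+m+4$ bits. It contains at most $mr$ further integers, each of modulus at most $4rL+1$. ∎

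**Lemma 3.** Every record satisfies $|F_j-f|\le\varepsilon_j$ on $D_j$. For $j\ge1$, it also satisfies
$$\{z\in\Theta:|f(z)-v_j|\le2\varepsilon_j\}\subseteq D_j\subseteq\{z\in\Theta:|f(z)-v_j|\le6\varepsilon_j\}.\tag{11}$$
Record $j$ is built at most $1+2W_j$ times over the infinite horizon.

*Proof.* The first claim is validity. Property (11) involves record $j$ alone, so it suffices to check it when that record is built. We use induction over the builds.

At a build in stage $k$ we have $v_j=u(k)$. Let $z\in\Theta$ satisfy $|f(z)-v_j|\le2\varepsilon_j$. If $j=1$, then $z\in D_0$. If $j\ge2$, level $j-1$ has just been processed, so $|v_j-v_{j-1}|\le\varepsilon_{j-1}$. Then $|f(z)-v_{j-1}|\le2\varepsilon_{j-1}$, and $z\in D_{j-1}$ by induction. In both cases
$$|F_{j-1}(z)-v_j|\le\varepsilon_{j-1}+2\varepsilon_j=4\varepsilon_j,$$
so $z\in D_j$. Conversely, $z\in D_j$ implies $|f(z)-v_j|\le\varepsilon_{j-1}+4\varepsilon_j=6\varepsilon_j$.

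Record $0$ is built once. If record $j\ge1$ is built at stage $k$ and next at stage $k'$, then $\nu_k+\nu_{k'}\ge|u(k')-u(k)|>\varepsilon_j$. Summing over consecutive builds shows that there are at most $2W_j$ rebuilds. ∎

We now bound the error at stage $k$. Let $j$ be the largest index in $\{1,\dots,k\}$ with $\varepsilon_j\ge\nu_k$, or $0$ if there is none. Then $\varepsilon_j\le\varepsilon_k+2\nu_k$.

We have $\theta\in D_j$. This is immediate for $j=0$. For $j\ge1$, Step 2 ensures $|u(k)-v_j|\le\varepsilon_j$, so $|f(\theta)-v_j|\le2\varepsilon_j$ and (11) applies.

The value of (6) at $(j,\theta)$ is at most $\nu_k+2\varepsilon_j$. At every admissible pair, (6) is at least $|f(z)-u(k)|$. Therefore
$$|f(\hat x(k))-f(\theta)|\le2\nu_k+2\varepsilon_j+\varepsilon_k\le6\nu_k+3\varepsilon_k.\tag{12}$$
By Lemma 1, the mean square of (12) is at most $C4^{-k}$. For $2t_k\le t<2t_{k+1}$ this is at most $C/t$.

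These bounds are summable in $k$, so $f(\hat x(k))\to f(\theta)$ almost surely. A continuous injection on a compact set has a continuous inverse. Hence $\hat x(k)\to\theta$ almost surely.

Before such a time $t$, only stages $0,\dots,k+1$ can have started. By Lemma 3, they use at most $k+2+\sum_{j\le k+1}(1+2W_j)$ floods. Lemma 1 now gives $\mathcal C_t\le C(k+2)\le C\log t$. ∎

### Proof of Theorem 4.2

Assumption 4, Jensen's inequality and (7) give
$$\mathbb E|x_n(t)-\theta|^2\le c_0^{-2/p}\big(\mathbb E|f(x_n(t))-f(\theta)|^2\big)^{1/p}\le Ct^{-1/p}.$$

Step 1 costs at most $C$ expected bits per stage. This follows from Lemma 1, since $|u(0)|\le L+\nu_0$ and $|u(k)-u(k-1)|\le\nu_k+\nu_{k-1}$. Record $0$ costs at most $C$ bits by Lemma 2.

Let $j\ge1$ and $\lambda=6+W_j$. Every value taken by $v_j$ equals $u(k)$ for some $k\ge j$. By (11), every version of $D_j$ lies in $Z(\lambda\varepsilon_j)$. We cover this set by cubes of side $\varepsilon_j^{1/s}$.

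- If $\lambda\varepsilon_j\le1$, Assumption 6 covers it by at most $A\varepsilon_j^{-d}$ cubes of side $(\lambda\varepsilon_j)^{1/s}$. Each of them is covered by at most $(2\lambda)^M$ cubes of side $\varepsilon_j^{1/s}$.
- If $\lambda\varepsilon_j>1$, all of $\Theta$ is covered by at most $(2\lambda)^M$ such cubes.

The predictor $F_{j-1}$ is within $2\varepsilon_j$ of $f$ on $D_j$ at the time of a build. By Lemmas 1–3, the expected number of bits ever spent on record $j$ is at most
$$C\,2^{jd}\,\mathbb E\big[(1+2W_j)(6+W_j)^M\big]\le C2^{jd}.$$
Thus the expected cost of stages $0,\dots,k$ is at most
$$C\sum_{j=0}^k2^{jd}\ \text{ bits per agent}.\tag{13}$$
A stage $k$ that starts before time $t$ has $2^k\le\sqrt t$, which gives (8). Eliminating $t$ gives the rates in terms of $\mathcal B_t$. ∎

### Proof of Theorem 4.3

**Upper bounds.** Stop DRESS after the last stage $k$ for which (13) is at most $b$, and keep its final estimate. By (12), Assumption 4 and Jensen's inequality, the MSE is at most $C(t^{-1/p}+4^{-k/p})$. Maximality of $k$ gives $2^{kd}\ge cb$ if $d>0$, and $k+2\ge cb$ if $d=0$.

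If no such $k$ exists, or if $t<2t_0$, then $b$ or $t$ is bounded by a constant. The trivial bound $1$ on the MSE then suffices.

For the lower bounds we use a variant of the regularized distance function [17, Chapter VI].

**Lemma 4.** For every non-empty compact $E\subseteq[0,1]^M$, there is a function $w_E$ that vanishes on $E$ and satisfies $w_E\ge(\operatorname{dist}(\cdot,E)/3)^s$ on $[0,1]^M$. Its $C^s$ Hölder norm is bounded in terms of $M$ and $s$ only.

*Proof.* Fix a smooth probability density supported in $\{|z|\le1\}$. Let $\chi_j$ be the convolution of the indicator of $\{\operatorname{dist}(\cdot,E)\ge2^{-j}\}$ with this density rescaled to radius $2^{-j-1}$. Set
$$w_E=\sum_{j\ge0}2^{-js}\chi_j.$$
We have $0\le\chi_j\le1$ and $|\partial^\alpha\chi_j|\le C2^{j|\alpha|}$. Also, $\chi_j=0$ where the distance to $E$ is below $2^{-j-1}$, and $\chi_j=1$ where it is at least $3\cdot2^{-j-1}$. So $w_E$ vanishes on $E$. The term with $3\cdot2^{-j-1}\le\operatorname{dist}(z,E)<3\cdot2^{-j}$ gives the lower bound.

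Let $\ell=\lceil s\rceil-1$. Since $\ell<s$, the series converges uniformly with its derivatives up to order $\ell$. Take two points at distance $h>0$ and split the series in two.

The terms with $2^{-j}\le h$ contribute at most $Ch^{s-\ell}$ to any derivative of order $\ell$. The other terms form a finite smooth sum. At each point, at most two of them fail to be locally constant, so the derivatives of order $\ell+1$ of this sum are bounded by $Ch^{s-\ell-1}$. The mean value theorem completes the Hölder bound. ∎

Write $z_0=(\frac12,\dots,\frac12)$, and let $e_1$ be the first coordinate vector. Sensing functions that are not specified below are zero.

**The term $t^{-1/p}$.** Put $\rho=t^{-1/(2p)}/4$, $E=\{z_0,z_0+\rho e_1\}$ and $f_1(z)=(w_E(z),\rho^{p-1}z)$. This map is injective and satisfies Assumption 5. Let $\theta$ be either point of $E$.

If $|z-\theta|\le2\rho$, then $\rho^{p-1}|z-\theta|\ge2^{1-p}|z-\theta|^p$. Otherwise $w_E(z)\ge6^{-s}|z-\theta|^s\ge6^{-s}|z-\theta|^p$. Moreover, $Z(\varepsilon)$ lies within $3\varepsilon^{1/s}$ of $E$. Hence both pairs $(f,\theta)$ belong to $\mathcal M$.

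The two laws of all observations before time $t$ have Kullback–Leibler divergence $t\rho^{2p}/2\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. Under one of them, any estimator errs by at least $\rho/2$ with probability at least $7/16$. Its MSE is then at least $ct^{-1/p}$.

**The term $e^{-Cb}$.** Take $f_1(z)=(0,z)$, so that $(f,\theta)\in\mathcal M$ for every interior $\theta$. Let $\theta$ be uniform on $(0,1)^M$. The shared randomness and the observations of agent 2 are independent of $\theta$. Given these, $x_2(t)$ is determined by the concatenation of all messages.

This string has length at most $2Nb$ with probability at least $1/2$. There are fewer than $2^{2Nb+1}$ strings of such length. Put $\rho=2^{-1-(2Nb+3)/M}$. The probability that $\theta$ lies within $\rho$ of one of the corresponding estimates is at most $2^{2Nb+1}(2\rho)^M=1/4$. So the average MSE is at least $\rho^2/4$. This completes the proof of (10).

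**The term $b^{-2/(pd)}$.** Now let $d>0$. We use the following theorem on set disjointness [18, 19].

> There is an absolute constant $\kappa\in(0,1]$ such that the following holds for all large $K$. Two players hold sets $X,Y\subseteq\{1,\dots,K\}$ with at most one common element. Every public-coin protocol that decides whether $X\cap Y=\emptyset$, correctly with probability at least $2/3$ on each such input, exchanges at least $\kappa K$ bits in the worst case.

Fix an integer $H\ge12/\kappa$ that is divisible by $3$. Given $0<\rho_1\le1/(32H)$, define for $i\ge1$
$$h_i=\rho_i^{p/s},\qquad m_i=\lfloor\rho_i^{-pd/M}\rfloor,\qquad \rho_{i+1}=\frac{h_i}{16H}.$$
The condition $d\le M(1/s-1/p)$ gives $m_ih_i\le\rho_i$. Let $G_i$ be the union of the $H$ *clusters*
$$4a\rho_ie_1+h_i\{0,\dots,m_i-1\}^M,\qquad a=0,\dots,H-1.$$
Distinct points of $G_i$ are at least $h_i$ apart, and distinct clusters are at least $3\rho_i$ apart. The set $G_i$ has $3K_i$ points, where $K_i=Hm_i^M/3\asymp\rho_i^{-pd}$. For any *digits* $g_{i'}\in G_{i'}$,
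$$\sum_{i'\ge i}g_{i'}\in[0,8H\rho_i]^M,\qquad \sum_{i'>i}g_{i'}\in[0,h_i/2]^M.\tag{14}$$

For each $i$, let $X_i,Y_i\subseteq G_i$ have $K_i$ elements each and exactly one common element $g_i^*$. Define
$$E_1=\Big\{z_0+\sum_ig_i:g_i\in X_i\Big\},\qquad E_2=\Big\{z_0+\sum_ig_i:g_i\in Y_i\Big\}.$$
These are compact subsets of $[\frac12,\frac34]^M$. The model is
$$\theta=z_0+\sum_ig_i^*,\qquad f_n(z)=w_{E_n}(z)\,(1,z)\quad(n=1,2).\tag{15}$$
Here $f(\theta)=0$. The function $f_1$ depends only on the sets $X_i$, and $f_2$ only on the sets $Y_i$.

**Lemma 5.** Every pair $(f,\theta)$ of the form (15) belongs to $\mathcal M$.

*Proof.* Assumption 5 follows from Lemma 4. Put $\delta(z)=\max_{n=1,2}\operatorname{dist}(z,E_n)$, so that $|f(z)|\ge(\delta(z)/3)^s$.

Fix $\delta>0$, and let $i$ be the least index with $h_i\le4\delta$. Suppose that $\delta(z)\le\delta$, and choose $e\in E_1$ and $e'\in E_2$ within $\delta$ of $z$. If their digits first differ at index $i'$, then (14) gives $2\delta\ge|e-e'|\ge h_{i'}/2$, so $i'\ge i$. Hence their digits before $i$ agree, and must be those of $\theta$. By (14),
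$$|z-\theta|\le\delta+8H(4\delta)^{s/p},\qquad \operatorname{dist}\Big(z,\ z_0+\sum_{i'<i}g_{i'}^*+G_i\Big)\le3\delta.\tag{16}$$

Let $\delta$ decrease to $\delta(z)\le1$ in the first inequality. This gives $|z-\theta|\le C\delta(z)^{s/p}$, and Assumption 4 follows.

In particular, $f$ vanishes only at $\theta$. If $f(z)=f(z')\ne0$, then $w_{E_n}(z)=w_{E_n}(z')>0$ for some $n$, and the remaining coordinates of $f_n$ give $z=z'$. So $f$ is injective.

By the second inequality in (16), the set $\{z:\delta(z)\le\delta\}$ is covered by $H$ cubes of side $m_ih_i+6\delta$. It is therefore covered by at most $H(7+m_ih_i/\delta)^M$ cubes of side $\delta$. Since $m_i^M\le h_i^{-sd}$, $sd\le M$ and $h_i\le4\delta$,
$$(m_ih_i/\delta)^M\le h_i^{M-sd}\delta^{-M}\le4^M\delta^{-sd}.$$
Take $\delta=3\varepsilon^{1/s}$ and split each cube into $3^M$ parts. This proves Assumption 6. All constants in this proof depend only on $M,s,p,d$. ∎

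Now choose the pairs $(X_i,Y_i)$ independently, each uniformly among the admissible pairs. This defines a random model. The formula for $w_E$ shows that it depends measurably on these choices. Below, $\mathbb E$ and $\mathcal B_t$ are computed with the model held fixed.

**Lemma 6.** There is a constant $K^*$ with the following property. For every finite-bit protocol, agent $n$, time $t$, and index $i$ with $K_i\ge K^*$, the random model satisfies
$$\mathbb E|x_n(t)-\theta|^2\le\rho_i^2/20\quad\text{and}\quad N\mathcal B_t\le\kappa K_i/80\tag{17}$$
with probability less than $3/4$.

*Proof.* Suppose not, and write $K=K_i$. We construct a protocol for disjointness. Let Alice hold $X$ and Bob hold $Y$, both subsets of $\{1,\dots,K\}$.

Alice pads $X$ to size $K$ with elements of $\{K+1,\dots,2K\}$. Bob pads $Y$ to size $K$ with elements of $\{2K+1,\dots,3K\}$. A public, uniformly random bijection from $\{1,\dots,3K\}$ to $G_i$ turns the padded sets into $X_i$ and $Y_i$. The pairs at all other indices are drawn publicly. Alice can now form $f_1$, and Bob can form $f_2$.

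Alice simulates agent 1 and Bob simulates all other agents, using pure noise as observations. They copy every simulated message to each other. By Definition 1, both always know who speaks and where each message ends. If the simulation up to time $t$ needs more than $\kappa K/4$ bits, they stop at that limit and answer "disjoint".

Otherwise, the player who simulates agent $n$ announces a cluster of $G_i$ nearest to
$$x_n(t)-z_0-\sum_{i'\ne i}g_{i'}^*.$$
Alice sends the indicator of $X_i$ on that cluster, which takes $3K/H\le\kappa K/4$ bits. Bob answers "intersecting" exactly when he finds a common element there.

The answer is always correct for disjoint inputs. For intersecting inputs, $(X_i,Y_i)$ is uniform among the admissible pairs. Since $f(\theta)=0$, the simulation is then an exact run of the protocol on the random model.

With probability at least $3/4$, this model satisfies (17). In that case, Markov's inequality shows that with probability at least $9/10$ the bit limit is respected and $|x_n(t)-\theta|\le\rho_i$. The announced cluster then contains $g_i^*$, because clusters are at least $3\rho_i$ apart.

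The success probability is thus at least $27/40>2/3$. The cost is at most $\kappa K/2+\log_2H+2$ bits, which contradicts the disjointness theorem for large $K$. ∎

Given $b\ge1$, take $\rho_1=c\,b^{-1/(pd)}$. Choose $c$ so small that $\rho_1\le1/(32H)$, $K_1\ge K^*$ and $\kappa K_1/80\ge Nb$. By Lemma 5, a protocol with budget $b$ satisfies the second condition in (17), with $i=1$, on every model (15).

By Lemma 6, some such model has MSE greater than $\rho_1^2/20$, which has order $b^{-2/(pd)}$. Together with the term $t^{-1/p}$, this proves (9). ∎

### Proof of Theorem 4.4

Suppose that such a protocol exists. Use the random model with $\rho_1=1/(32H)$. By Lemma 5, the quantity $\sup_{t\ge1}t^{1/p}\,\mathbb E|x_n(t)-\theta|^2$ is finite for every realization. (We may project the estimates onto $\Theta$, so each term is finite.) Choose $\Lambda\ge1$ that bounds it with probability at least $7/8$.

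Put $\tau_i=\lceil(20\Lambda/\rho_i^2)^p\rceil$. On this event, the first condition in (17) holds at $t=\tau_i$ for every $i$.

The ratio $\tau_i^{d/2}/K_i$ is bounded, and $\tau_i\to\infty$. So $\mathcal B_{\tau_i}/K_i\to0$ for every realization, and hence in probability. For large $i$, the second condition in (17) therefore holds at $t=\tau_i$ with probability at least $7/8$.

Both conditions then hold with probability at least $3/4$. Since $K_i\to\infty$, this contradicts Lemma 6. ∎

## References

1. A. K. Sahu, D. Jakovetić, D. Bajović, S. Kar, Communication efficient distributed weighted non-linear least squares estimation. *EURASIP J. Adv. Signal Process.* 2018:66 (2018).
2. A. K. Sahu, D. Jakovetić, S. Kar, Communication optimality trade-offs for distributed estimation. arXiv:1801.04050.
3. A. K. Sahu, S. Kar, J. M. F. Moura, H. V. Poor, Distributed constrained recursive nonlinear least-squares estimation: algorithms and asymptotics. arXiv:1602.00382.
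4. X. He, Y. Xing, J. Wu, K. H. Johansson, Event-triggered distributed estimation with decaying communication rate. arXiv:2103.06035.
5. J. Ke, X. Lu, Y. Zhao, J.-F. Zhang, Signal-comparison-based distributed estimation under decaying average data rate communications. arXiv:2405.18694.
6. J. N. Tsitsiklis, Z.-Q. Luo, Communication complexity of convex optimization. *J. Complexity* 3 (1987).
7. J. Lei, P. Yi, J. Chen, Y. Hong, Linearly convergent algorithm with variance reduction for distributed stochastic optimization. arXiv:2002.03269.
8. S. Salgia, T. Gabay, Q. Zhao, K. Cohen, A communication-efficient adaptive algorithm for federated learning under cumulative regret. arXiv:2301.08869.
9. W. Li, Q. Song, J. Honorio, G. Lin, Federated X-armed bandit. arXiv:2205.15268.
10. A. Sharifnassab, S. Salehkaleybar, S. J. Golestani, Order optimal bounds for one-shot federated learning over non-convex loss functions. arXiv:2108.08677.
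11. S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári, X-armed bandits. *J. Mach. Learn. Res.* 12 (2011).
12. R. Munos, Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS* (2011).
13. A. N. Kolmogorov, V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14 (1959).
14. Y. Wang, S. Balakrishnan, A. Singh, Optimization of smooth functions with noisy observations: local minimax rates. *NeurIPS* (2018).
15. E. Bierstone, P. D. Milman, Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67 (1988).
16. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley (1983).
17. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press (1970).
18. B. Kalyanasundaram, G. Schnitger, The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* 5 (1992).
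19. A. A. Razborov, On the distributional complexity of disjointness. *Theoret. Comput. Sci.* 106 (1992).
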